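\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\kG}{\kappa_{\mathrm G}}
\newcommand{\dm}{d_{\max}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Limits of the Decentralized ADMM\\ over Networks with One-Way Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Ling, Yuan, Wu, and Yin proved that the decentralized alternating
direction method of multipliers (ADMM) converges linearly for every value of
its parameter $c$ when the local objective functions are smooth and strongly
convex and all links are bidirectional. This paper determines how far that
result extends when the same iteration is run on a strongly connected, balanced
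directed network. On every such network that has a one-way link, we construct a
three-dimensional least squares problem on which the iteration diverges.
Convergence on all such networks and for all such functions holds if and only
if $c\,\dm\le(1+\sqrt{17})\,m_f/8$, where $\dm$ is the maximum degree and $m_f$
is the strong convexity constant. In dimension at least four, the worst-case
number of iterations per digit under the best $c$ has the exact order
$\sqrt{\kappa_f}\,\kG+\min\{\tau^2,1\}\,\kappa_f\kG^2$. Here $\kappa_f$ and
$\kG\ge3$ bound the condition numbers of the functions and of the network, and
$\tau$ bounds the asymmetry of the network Laplacian.
\end{abstract}

\begin{IEEEkeywords}
Decentralized consensus optimization, ADMM, directed networks, linear
convergence, lower bounds
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{stimation} and learning over a network often require $L$
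agents to solve
\begin{equation}\label{eq:problem}
\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x),
\end{equation}
where $f_i$ is private to agent $i$ and messages travel only along the links of
the network. The decentralized ADMM \cite{Mateos,Shi} is a standard method for
this task. In each iteration an agent solves one proximal subproblem,
broadcasts one vector, and adds up the vectors that it hears.

Shi, Ling, Yuan, Wu, and Yin \cite{Shi} gave two guarantees for smooth and
strongly convex $f_i$. Their Theorem~1 says that the method converges linearly
for \emph{every} parameter $c>0$. Their Theorem~2 gives a value of $c$ for
which $O(\kappa_f\kG+\kG^2)$ iterations gain one digit of accuracy, where
$\kappa_f$ and $\kG$ are the condition numbers of the functions and of the
network.

Both guarantees assume that agent $j$ hears agent $i$ whenever $i$ hears $j$.
The ADMM is derived from variables shared by the two ends of a link, so this
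assumption looks indispensable. Yet the final form of the method, Algorithm~1
of \cite{Shi}, contains no link variables and can be run over one-way links as
it stands. It still has the right fixed point if the network is
\emph{balanced}, which means that every agent has equal in- and out-degrees.
Examples are unidirectional rings and the exponential graphs used in
decentralized training. We ask how much of the two guarantees remains true on
such networks.

\subsection{Our Contributions}

All results concern the unmodified iteration with a constant parameter, smooth
and strongly convex functions, and strongly connected balanced networks.

Firstly, we show that Theorem~1 of \cite{Shi} cannot be extended to any further
network when $N\ge3$. Every network with a one-way link carries a least squares
problem on which the iterates grow exponentially, however few the one-way links
are (Theorem~\ref{thm:diverge}).

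Secondly, we find the exact range of parameters that is safe on all networks.
It is $c\,\dm\le(1+\sqrt{17})m_f/8$, and it involves neither the Lipschitz
constant nor the spectrum of the network. Inside this range we give an explicit
linear rate. On networks of small asymmetry $\tau$, the range grows in
proportion to $1/\tau^2$ (Theorems~\ref{thm:rate} and~\ref{thm:threshold}).

Thirdly, we determine what tuning can achieve. For $N\ge4$, the worst-case
number of iterations per digit under the best $c$ has the order
\begin{equation}\label{eq:order}
\sqrt{\kappa_f}\,\kG+\min\{\tau^2,1\}\,\kappa_f\kG^2 ,
\end{equation}
where the worst case is over networks with given bounds on $\kG$ and $\tau$,
the former at least $3$ (Theorem~\ref{thm:tuned}). On each fixed network and
for $N\ge3$, the dependence on $\kappa_f$ is $\Theta(\sqrt{\kappa_f})$ if all
links are bidirectional and $\Theta(\kappa_f)$ otherwise
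(Theorem~\ref{thm:fixed}).

\subsection{Related Work}

On undirected networks the rate of the ADMM has been studied from several
sides. Averaging is treated in \cite{Erseghe}, and \cite{Iutzeler} expresses
the local rate of a twice differentiable instance as a spectral radius. A rate
proportional to $\sqrt{\kappa_f}$ is proved for a node-based variant in
\cite{Makhdoumi}, and a square-root dependence on the spectral gap is proved
for a quadratic model in \cite{Franca}. A bound for a weighted variant is
derived from Douglas--Rachford splitting in \cite{Ma}. The first term of
\eqref{eq:order} is the familiar optimal order for symmetric gossip matrices
\cite{Scaman}. Our subject is the second term and the loss of stability that
causes it.

The closest earlier work on directed networks is in continuous time.
Gharesifard and Cort\'es \cite{Gharesifard} showed by example that a
saddle-point flow that converges on undirected networks can fail on a balanced
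directed one, and they repaired it with an additional gain. Kia, Cort\'es, and
Mart\'inez \cite{Kia} proved exponential convergence of a related flow on
balanced networks under sufficient conditions on its gains. The observation
that direction can destabilize a primal-dual method is thus due to
\cite{Gharesifard}. For the ADMM, we prove that this happens on \emph{every}
asymmetric network, and we give a necessary and sufficient uniform condition on
the parameter and matching bounds on the rate.

Existing versions of the ADMM for directed networks
\cite{Khatana,Rokade,Yi} add an auxiliary averaging protocol to the iteration.
Gradient methods for such networks use push-sum or tracking variables
\cite{Xi,Nedic,Pu}, and some attain a $\sqrt{\kappa_f}$ dependence
\cite{Song}. These methods also cover unbalanced networks, and our lower bounds
do not apply to them.

Several of our tools are borrowed. The asymmetry $\tau$ is the constant in the
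sector condition for non-symmetric Dirichlet forms \cite{Rockner}. Our use of a
Bregman distance is a form of the Popov, or ``off-by-one,'' inequality
\cite{Lessard}. Lyapunov functions with a cross term are known for primal-dual
flows \cite{Qu}. Lemma~\ref{lem:schur} is an instance of the Schur--Cohn test.

\subsection{Paper Organization and Notation}

Section~\ref{sec:alg} describes the networks and the iteration.
Section~\ref{sec:analysis} states the results. Section~\ref{sec:examples}
constructs the examples that show their sharpness, and
Section~\ref{sec:conclusion} closes with open questions. The two longest proofs
are in the Appendix.

For a positive semidefinite $G$ we write $\langle x,y\rangle_G=x^TGy$ and
$\|x\|_G^2=x^TGx$. The Euclidean norm is $\|\cdot\|_2$, the all-ones vector is
$\one$, the imaginary unit is $\iota$, and $\xi^H$ is the conjugate transpose
of $\xi$. An $L\times L$ matrix acts on stacked vectors $x=[x_1;\dots;x_L]$
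through its Kronecker product with the identity.

\section{The ADMM over Directed Networks}\label{sec:alg}

This section defines the network parameters (Section~\ref{sec:form}) and
records two elementary properties of the iteration (Section~\ref{sec:iter}).

\subsection{Problem Formulation}\label{sec:form}

Consider a strongly connected directed graph on $L\ge2$ agents, without loops
or repeated arcs. Agent $i$ hears the agents in $\mathcal N_i$, and
$d_i=|\mathcal N_i|$. A \emph{one-way link} is a pair with $j\in\mathcal N_i$
and $i\notin\mathcal N_j$. Let $A_{ij}=1$ if $j\in\mathcal N_i$ and $A_{ij}=0$
otherwise, and put
\[
W=\operatorname{diag}(d_i),\qquad L_-=W-A,\qquad L_+=W+A .
\]
By a \emph{network} we mean such a graph that is also balanced, so that
$\one^TL_-=0$. Then $L_-$ has kernel $\operatorname{span}\{\one\}$, and its
range consists of the vectors with zero sum.

Separate the symmetric and skew-symmetric parts by writing
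\[
L_-=S+K,\qquad L_+=Q-K,\qquad S+Q=2W .
\]
Balance gives $K\one=0$ and
\begin{equation}\label{eq:forms}
\|x\|_S^2=\frac12\sum_i\sum_{j\in\mathcal N_i}\|x_i-x_j\|_2^2,\qquad
\|x\|_Q^2=\frac12\sum_i\sum_{j\in\mathcal N_i}\|x_i+x_j\|_2^2 .
\end{equation}
In particular, both $S$ and $Q$ lie between $0$ and $2W$. Let $\lambda$ be the
smallest nonzero eigenvalue of $S$. The \emph{condition number} of the network
is
\[
\kG=\sqrt{\lambda_{\max}(Q)/\lambda},
\]
which is the definition in \cite{Shi} when $K=0$. The diagonal of $Q$ shows
that $\kG^2\ge\dm/\lambda$. Also $\kG\ge1$, because
$\lambda\le\sum_id_i/(L-1)\le\one^TQ\one/L$.

The \emph{asymmetry} of the network is the smallest $\tau\ge0$ such that
\begin{equation}\label{eq:tau}
|x^TKy|\le\tau\|x\|_S\|y\|_S\qquad\text{for all }x,y .
\end{equation}
It equals the spectral norm of $S^{-1/2}KS^{-1/2}$ on $\one^\perp$. Hence it is
finite, does not depend on $N$, and vanishes exactly when there is no one-way
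link. If each agent hears at most $n$ one-way links, then $\tau\le n/\lambda$.

\subsection{The Iteration}\label{sec:iter}

Algorithm~1 of \cite{Shi} starts from $x^0=\alpha^0=0$ and repeats
\begin{equation}\label{eq:admm}
\begin{aligned}
&\nabla f_i(x_i^{k+1})+\alpha_i^k+2cd_ix_i^{k+1}
 -c\Big(d_ix_i^k+\sum_{j\in\mathcal N_i}x_j^k\Big)=0,\\
&\alpha_i^{k+1}=\alpha_i^k+c\Big(d_ix_i^{k+1}-\sum_{j\in\mathcal N_i}x_j^{k+1}\Big).
\end{aligned}
\end{equation}
We call \eqref{eq:admm} the ADMM on directed graphs too. With
$f(x)=\sum_if_i(x_i)$, it is equivalent to
\begin{equation}\label{eq:matrix}
\nabla f(x^k)+\alpha^k+cL_+(x^k-x^{k-1})=0,\qquad
\alpha^k=\alpha^{k-1}+cL_-x^k,\qquad k\ge1 .
\end{equation}
Let $\tilde x^*$ solve \eqref{eq:problem} and let
$x^*=[\tilde x^*;\dots;\tilde x^*]$. The \emph{rate} of an instance is
$\rho=\limsup_k\|x^k-x^*\|_2^{1/k}$. Its \emph{time constant} is $1/(1-\rho)$
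if $\rho<1$ and $\infty$ otherwise. This is our measure of the number of
iterations per digit.

The first property is that balance cannot be dispensed with. On an unbalanced
graph, $\pi^TL_-=0$ for some nonconstant $\pi$, and $\sum_i\pi_i\alpha_i^k=0$
for all $k$. Convergence to $x^*$ would force
$\sum_i\pi_i\nabla f_i(\tilde x^*)=0$. This fails for
$f_i(\tilde x)=\frac12(\tilde x-\pi_i)^2$, whatever $c$ is.

The second property reduces lower bounds to linear algebra. For least squares
functions $f_i(\tilde x)=\frac12(\tilde x-y_i)^TH_i(\tilde x-y_i)$ with
$H_i\succ0$, put $H=\operatorname{diag}(H_1,\dots,H_L)$ and
\[
\Phi(w)=wH+cL_-+cw^2L_+,\qquad w\in\mathbb C .
\]

\begin{lemma}\label{lem:pole}
If $\Phi(w)$ is singular at some $w\ne0$, then there are real data
$y_1,\dots,y_L$ for which $\rho\ge1/|1-w|$. In particular, the time constant is
at least $1/|w|$, and $\rho>1$ if $|1-w|<1$.
\end{lemma}

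\begin{proof}
By \eqref{eq:matrix}, the series $X(t)=\sum_kx^kt^k$ satisfies
$\Phi(1-t)X(t)=tHy$. The matrix $\Phi(1)=H+2cW$ is invertible. So $w\neq1$, and
$t\,\Phi(1-t)^{-1}H$ is a rational matrix with a pole at $t=1-w$. Let $y$ be
the coordinate vector that selects a column with this pole. Since $w\ne0$, the
function $X(t)-x^*/(1-t)$ has the same pole, and its radius of convergence is
at most $|1-w|\le1+|w|$.
\end{proof}

An example in one dimension gives an example in every higher dimension, by
adding decoupled coordinates.

\section{Convergence Rate Analysis}\label{sec:analysis}

Section~\ref{sec:main} describes when the ADMM converges, and
Section~\ref{sec:tuning} describes how fast it can be made to converge.

\subsection{Main Theoretical Results}\label{sec:main}

We use the function class of \cite{Shi}.

\begin{assumption}\label{ass}
Each $f_i:\mathbb R^N\to\mathbb R$ is $m_f$-strongly convex and has an
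$M_f$-Lipschitz gradient, where $0<m_f\le M_f$.
\end{assumption}

The constants $m_f$ and $M_f$ describe the class, and a particular instance
need not attain them. Define
\[
\kappa_f=\frac{M_f}{m_f},\qquad \eta=\frac{m_f}{c\,\dm},\qquad
\eta_0=\frac{\sqrt{17}-1}{2}\approx1.5616 .
\]
Thus a large $c$ corresponds to a small $\eta$, and $\eta_0^2+\eta_0=4$.

\begin{theorem}\label{thm:diverge}
Let $N\ge3$ and let the network have a one-way link. There are constants
$C_1,C_2>0$ and $\rho_0>1$, depending only on the network, with the following
property. Whenever
\begin{equation}\label{eq:band}
C_1m_f\le c\le C_2M_f ,
\end{equation}
some least squares instance satisfying Assumption~\ref{ass} has
$\rho\ge\rho_0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:diverge}.
\end{proof}

The interval \eqref{eq:band} is nonempty once $\kappa_f\ge C_1/C_2$. Together
with \cite{Shi} and the remark on unbalanced graphs, this gives a
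characterization. \emph{For $N\ge3$, the ADMM on a strongly connected directed
graph solves \eqref{eq:problem} for all $c>0$ and all smooth strongly convex
functions if and only if every link is bidirectional.} The next theorem
identifies parameters that remain safe.

\begin{theorem}\label{thm:rate}
Consider the ADMM on any network under Assumption~\ref{ass}. Define $\delta$ in
either of the following two cases:
\begin{align}
\text{(a)}\quad&\eta>\eta_0, &
\delta&=\frac{1-\eta_0^2/\eta^2}{168\,\eta\,\kappa_f\kG^2};\label{eq:da}\\
\text{(b)}\quad&40\tau^2\le\eta\le2, &
\delta&=\frac{1}{14/\eta+6\,\eta\,\kappa_f\kG^2}.\label{eq:db}
\end{align}
Then for all $k\ge1$,
\begin{equation}\label{eq:linear}
\|x^k-x^*\|_2^2\le\frac{80(\kappa_f+\eta^{-2})}{(1+\delta)^{k-1}}
\left(\|x^0-x^*\|_2^2+\|x^1-x^*\|_2^2\right).
\end{equation}
At the endpoint $\eta=\eta_0$ we still have $x^k\to x^*$.
\end{theorem}

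\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The proof in \cite{Shi} contracts a primal-dual distance for every $c$, so by
Theorem~\ref{thm:diverge} it cannot carry over. We instead eliminate the
multiplier and work with the differences of successive iterates. The constant
$\eta_0$ that this produces is the best possible.

\begin{theorem}\label{thm:threshold}
Fix $N$, $m_f$, $M_f$, and $\eta>0$. The ADMM with $c=m_f/(\eta\dm)$ converges
to $x^*$ on every network and for all functions satisfying Assumption~\ref{ass}
if and only if $\eta\ge\eta_0$, that is,
\begin{equation}\label{eq:threshold}
c\le\frac{1+\sqrt{17}}{8}\cdot\frac{m_f}{\dm}.
\end{equation}
If \eqref{eq:threshold} fails, then $\rho>1$ for an averaging problem on every
sufficiently long directed cycle.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:rate}. The cycles are treated in
Section~\ref{sec:cycle}.
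\end{proof}

The condition in case (b) is sharp up to its constant.
Section~\ref{sec:cayley} gives networks with arbitrarily small $\tau>0$ on
which averaging diverges for every $\eta\le\tau^2/3$.

\subsection{Limits on Accelerating the Convergence}\label{sec:tuning}

Suppose that $c$ is tuned with full knowledge of the network $\mathcal G$ and
of $m_f$ and $M_f$. The best possible guarantee is
\[
T(\mathcal G,\kappa_f)=\inf_{c>0}\ \sup_{f_1,\dots,f_L}\ (\text{time constant}),
\]
where the supremum is over Assumption~\ref{ass} in the given dimension $N$.

\begin{theorem}\label{thm:tuned}
(a) On every network, the parameter $c=m_f/(\eta\dm)$ with
\begin{equation}\label{eq:tuned}
\eta=\min\Big\{2,\ \max\Big\{40\tau^2,\ \frac1{\sqrt{\kappa_f}\,\kG}\Big\}\Big\}
\end{equation}
gives, with an absolute constant $C$,
\[
T(\mathcal G,\kappa_f)\le
C\left(\sqrt{\kappa_f}\,\kG+\min\{\tau^2,1\}\,\kappa_f\kG^2\right).
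\]
(b) Let $N\ge4$, $\bar\kappa\ge3$, and $\bar\tau\ge0$. There is a regular
network $\mathcal G$ with $\kG\le\bar\kappa$ and $\tau\le\bar\tau$ such that,
for all $\kappa_f\ge1$,
\[
T(\mathcal G,\kappa_f)\ge\frac1{164}
\left(\sqrt{\kappa_f}\,\bar\kappa+\min\{\bar\tau^2,1\}\,\kappa_f\bar\kappa^2\right).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:linear} we have $\rho\le(1+\delta)^{-1/2}$. As $\delta\le1$, the
time constant is at most $4/\delta$. If $40\tau^2\le2$, then \eqref{eq:db}
gives $1/\delta\le20\sqrt{\kappa_f}\,\kG+240\tau^2\kappa_f\kG^2$. Otherwise
$\eta=2$ and $\tau^2>1/20$, and \eqref{eq:da} gives
$1/\delta\le900\kappa_f\kG^2$. This proves (a). Part (b) is proved in
Section~\ref{sec:cayley}.
\end{proof}

In the worst case, therefore, the undirected order is kept exactly as long as
$\min\{\tau^2,1\}=O(1/(\sqrt{\kappa_f}\,\kG))$. When the asymmetry is of order
one, the sum $\kappa_f\kG+\kG^2$ of \cite{Shi} has to be replaced by the
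product $\kappa_f\kG^2$. The loss in $\kappa_f$ occurs on every asymmetric
network.

\begin{theorem}\label{thm:fixed}
Fix a network $\mathcal G$ and $N\ge3$. As $\kappa_f\to\infty$,
\[
T(\mathcal G,\kappa_f)=
\begin{cases}
\Theta(\sqrt{\kappa_f})&\text{if every link is bidirectional},\\
\Theta(\kappa_f)&\text{otherwise},
\end{cases}
\]
with constants that depend on $\mathcal G$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:tuned}(a). The lower bounds are
proved in Section~\ref{sec:fixed}.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}

After a scalar stability test (Section~\ref{sec:test}), we examine in turn the
algorithm parameter, the network topology, and the condition number of the
functions. All examples are exact, and none relies on simulation.
Table~\ref{tab} lists them.

\begin{table}[h]
\centering
\caption{Summary of the Examples}\label{tab}
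\begin{tabular}{c|c|c}
\hline\hline
Section&Network&Conclusion\\
\hline
\ref{sec:cycle}&directed cycles&the constant $(1+\sqrt{17})/8$ cannot be raised\\
\ref{sec:cayley}&six linked cliques&both terms of \eqref{eq:order} are necessary\\
\ref{sec:fixed}&any network with a one-way link&the time constant is linear in $\kappa_f$\\
\hline
\end{tabular}
\end{table}

\subsection{A Stability Test}\label{sec:test}

Let the network be $d$-regular and let $H=cd\,hI$ with $h>0$. This is an
averaging problem, and it satisfies Assumption~\ref{ass} when
$\eta\le h\le\eta\kappa_f$. If $d\ell$ is an eigenvalue of $L_-$, then
$\Phi(w)$ is singular at the roots of
\begin{equation}\label{eq:scalar}
(2-\ell)w^2+hw+\ell=0 .
\end{equation}

\begin{lemma}\label{lem:schur}
Equation \eqref{eq:scalar} has a root with $|1-w|<1$ if
\begin{equation}\label{eq:schur}
(4+h)^2(\im\ell)^2>\left(h\re\ell+|\ell|^2\right)
\left(2h(4+h)+(8-h)\re\ell-3|\ell|^2\right).
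\end{equation}
\end{lemma}

\begin{proof}
The substitution $w=1-1/z$ gives $a_2z^2-a_1z+a_0=0$ with $a_2=2+h$,
$a_0=2-\ell$, and $a_1=h+2a_0$. Suppose that both roots $z_1,z_2$ have modulus
at most one. Then
\[
\frac{|a_2a_1-a_0\bar a_1|}{a_2^2}
=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|
\le(|z_1|+|z_2|)(1-|z_1z_2|)\le1-|z_1z_2|^2 ,
\]
so $|a_2a_1-a_0\bar a_1|\le a_2^2-|a_0|^2$. Expanding,
\begin{align*}
a_2a_1-a_0\bar a_1&=h(4+h)+(4-h)\re\ell-2|\ell|^2-\iota(4+h)\im\ell,\\
a_2^2-|a_0|^2&=h(4+h)+4\re\ell-|\ell|^2 .
\end{align*}
Squaring the inequality now gives the negation of \eqref{eq:schur}.
\end{proof}

\subsection{Algorithm Parameter}\label{sec:cycle}

On the directed cycle with $L\ge3$ agents, $d=1$ and $\ell=1-e^{2\pi\iota/L}$
is an eigenvalue of $L_-$. It satisfies $\re\ell=2\sin^2(\pi/L)$ and
$|\ell|^2=2\re\ell$. With $h=\eta$, dividing \eqref{eq:schur} by $\re\ell$
gives
\[
(4+\eta)^2(2-\re\ell)>(2+\eta)\big(2\eta(4+\eta)+(2-\eta)\re\ell\big),
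\]
which rearranges to
\begin{equation}\label{eq:cycle}
\cos^2\frac\pi L>\frac{(2+\eta)^2(1+\eta)}{4(5+2\eta)}
=1-\frac{(4+\eta)(4-\eta-\eta^2)}{4(5+2\eta)} .
\end{equation}
For $\eta<\eta_0$ the right-hand side is less than one, so \eqref{eq:cycle}
holds for all large $L$. Lemma~\ref{lem:pole} then gives $\rho>1$, which
completes the proof of Theorem~\ref{thm:threshold}.

Short cycles already defeat the parameters $c_{\mathrm t}$ and
$c_{\mathrm t}/2$ that \cite{Shi} proposes for undirected networks. Evaluated
with $S$ and $Q$, the formula in \cite[Theorem~2]{Shi} reads
$c_{\mathrm t}=\sqrt\mu M_f/(\kG\lambda)$, where
$\sqrt\mu-1/\sqrt\mu=\kG/\kappa_f$. Hence $c_{\mathrm t}\ge m_f/\lambda$. For
$L\ge6$ we have $\lambda\le1/2$, so every $c\ge c_{\mathrm t}/2$ has
$\eta\le1$. The right-hand side of \eqref{eq:cycle} increases with $\eta$ and
is then at most $9/14$, while the left-hand side is at least $3/4$. Averaging
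therefore diverges for suitable data.

\subsection{Network Topology}\label{sec:cayley}

We prove Theorem~\ref{thm:tuned}(b). Let $\sigma=\min\{\bar\tau,1\}$. Choose
\[
\zeta\in\Big[\frac{2}{\bar\kappa^2},\frac{9}{4\bar\kappa^2}\Big],\qquad
\tau\in\Big[\frac\sigma2,\frac\sigma{\sqrt3}\Big]
\]
such that $\zeta$ and $\sqrt3\tau$ are rational. Put $h_0=\tau^2/3\le1/9$ and
$\ell_0=\max\{\zeta,h_0\}\le1/4$.

\subsubsection{The Network}
Choose a positive integer $d$ for which the equations
\[
4n_1=\zeta d,\qquad n_2+n_3=\tfrac23\ell_0d,\qquad
n_2-n_3=\sqrt3\,\tau(n_2+n_3)
\]
have integer solutions, and let $n=d+1-2n_1-n_2-n_3$. Then $n_2\ge n_3\ge0$,
$2n_1\le d/8$, $n_2+n_3\le d/6$, and $n>d/2$. The agents are the elements of
$\mathbb Z_2\times\mathbb Z_3\times\mathbb Z_n$. Agent $i$ hears $i+s$ for each
$s$ in the list
\[
(0,0,j),\ j\ne0;\quad (1,0,\pm j),\ 1\le j\le n_1;\quad
(0,1,j),\ 1\le j\le n_2;\quad (0,-1,-j),\ 1\le j\le n_3 .
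\]
This graph is $d$-regular, balanced, and strongly connected.

The characters $\chi$ of the group form an orthogonal eigenbasis of $L_-$, with
eigenvalues $\sum_s(1-\chi(s))$. The real and imaginary parts of these
eigenvalues correspond to $S$ and $K$. The six characters that are trivial on
$\mathbb Z_n$ give $d$ times
\[
0,\quad\zeta,\quad\ell_0(1\pm\iota\tau),\quad\zeta+\ell_0(1\pm\iota\tau).
\]
For any other character, the first group of generators contributes $n$, so the
real part is at least $n$. Only the $n_2-n_3$ generators whose inverses are
missing from the list contribute to the imaginary part, and
$n_2-n_3\le\tau n$. Consequently the asymmetry is exactly $\tau\le\bar\tau$.
Moreover $\lambda=\zeta d$ and $\kG^2=2/\zeta\le\bar\kappa^2$.

\subsubsection{Two Slow Instances}
Fix $c$, and let $T_c$ be the worst-case time constant for this $c$. Equation
\eqref{eq:scalar} with $\ell=0$ and $h=\eta$ has the root $-\eta/2$. With
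$\ell=\zeta$ and $h=\eta\kappa_f$, the reciprocals of its two roots sum to
$-\eta\kappa_f/\zeta$. Lemma~\ref{lem:pole} gives
\begin{equation}\label{eq:slow}
T_c\ge\max\Big\{\frac2\eta,\ \frac{\eta\kappa_f}{2\zeta}\Big\}
\ge\sqrt{\frac{\kappa_f}{\zeta}}\ge\frac23\sqrt{\kappa_f}\,\bar\kappa .
\end{equation}
This suffices if $\bar\tau=0$, so assume $\tau>0$.

\subsubsection{Divergent Instances}
Take $\ell=h_0(1+\iota\tau)$ and $0<h\le h_0$ in \eqref{eq:schur}. The
left-hand side is $3(4+h)^2h_0^3\ge12(4+h)h_0^3$. The right-hand side is at
most $\frac73h_0^2\cdot4(4+h)h_0$, which is smaller. So \eqref{eq:scalar} has a
root with $|1-w|<1$. If $\zeta\le h_0$, then $d\ell$ is an eigenvalue of $L_-$,
and averaging diverges for every $\eta\le h_0$.

If $\zeta>h_0$, this eigenvalue is not available. We imitate it by letting the
local Hessians mix two eigenvectors. Put $\theta=h_0/\zeta<1$ and
$\ell_1=\zeta(1+\iota\tau)$, and let $\chi$ be a character with eigenvalue
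$d\ell_1$. Let $w$ be the root just found for $h=h_0$ and $\ell=\theta\ell_1$.
We have $|w|\le\sqrt{h_0}$, since otherwise \eqref{eq:scalar} would give
$17/9\le|2-\theta\ell_1|\le1/3+2/\sqrt3$.

The function $\psi(\ell)=-\ell/w-(2-\ell)w$ is affine, with $\psi(0)=-2w$ and
$\psi(\theta\ell_1)=h_0$. Define vectors in $\mathbb C^2$ by
\[
\xi_i=\begin{bmatrix}\sqrt{1-\theta}\\ \sqrt\theta\,\chi(i)\end{bmatrix},\qquad
g_i=\begin{bmatrix}\psi(0)\sqrt{1-\theta}\\ \psi(\ell_1)\sqrt\theta\,\chi(i)\end{bmatrix}.
\]
Then $dw\,g+L_-\xi+w^2L_+\xi=0$ and $\|\xi_i\|_2=1$. Since
$(1-\theta)\psi(0)+\theta\psi(\ell_1)=h_0$,
\[
\xi_i^Hg_i=h_0,\qquad
\|g_i-h_0\xi_i\|_2^2=\frac{1-\theta}{\theta}\,|2w+h_0|^2\le\frac{49h_0}{9\theta}.
\]
The Hermitian matrix
\[
Z_i=\frac{h_0}2I+\frac2{h_0}\Big(g_i-\frac{h_0}2\xi_i\Big)\Big(g_i-\frac{h_0}2\xi_i\Big)^H
\]
maps $\xi_i$ to $g_i$. Its eigenvalues are $h_0/2$ and
$h_0+2\|g_i-h_0\xi_i\|_2^2/h_0\le12/\theta$. Now let
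\[
H_i=cd\begin{bmatrix}\re Z_i&-\im Z_i\\ \im Z_i&\re Z_i\end{bmatrix}.
\]
This real symmetric $4\times4$ matrix has the eigenvalues of $cdZ_i$, and it
maps $[\xi_i;-\iota\xi_i]$ to $cd\,[g_i;-\iota g_i]$. Hence $\Phi(w)$ is
singular. Assumption~\ref{ass} holds if $\eta\le h_0/2$ and
$\eta\kappa_f\ge12/\theta$, and in that case $T_c=\infty$.

\subsubsection{The Lower Bound}
If $T_c$ is finite, the divergent instances leave two possibilities. Either
$\eta>h_0/2$, or $\zeta>h_0$ and $\eta<12\zeta/(h_0\kappa_f)$. In both cases
the first inequality in \eqref{eq:slow} yields
\[
T_c\ge\frac{h_0\kappa_f}{6\zeta}\ge\frac{\sigma^2\kappa_f\bar\kappa^2}{162}.
\]
Combining this with \eqref{eq:slow} gives
$\sqrt{\kappa_f}\,\bar\kappa+\sigma^2\kappa_f\bar\kappa^2\le(\frac32+162)T_c$
for every $c$. This proves Theorem~\ref{thm:tuned}(b).

\subsection{Condition Number of the Objective Functions}\label{sec:fixed}

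Fix any network and let $\varepsilon=\min\{c/M_f,\,m_f/c\}$. We claim that for
small $\varepsilon$ some scalar instance has time constant
$\Omega(1/\varepsilon)$. By Lemma~\ref{lem:pole}, it is enough to find a
nonzero root $w=O(\varepsilon)$ of $\det\Phi$.

If $\varepsilon=c/M_f$, take $H=M_fI$. Then
$\Phi(\varepsilon z)/c=zI+L_-+\varepsilon^2z^2L_+$. The matrix $L_-$ has a
nonzero eigenvalue. By Hurwitz's theorem, the determinant has a root $z$ that
tends to the negative of this eigenvalue as $\varepsilon\to0$.

If $\varepsilon=m_f/c$, take $H=m_fI$. Then
$\Phi(w)/c=L_-+w(\varepsilon I+wL_+)$. The adjugate of $L_-$ is a nonzero
multiple of $\one\one^T$. So the polynomial $w^{-1}\det(\Phi(w)/c)$ is a
nonzero multiple of $L\varepsilon+2w\sum_id_i$, plus terms of higher degree in
$(w,\varepsilon)$. The implicit function theorem gives a root
$w=-L\varepsilon/(2\sum_id_i)+O(\varepsilon^2)$. This proves the claim.

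Every $c$ has $\varepsilon\le\kappa_f^{-1/2}$, so
$T(\mathcal G,\kappa_f)=\Omega(\sqrt{\kappa_f})$. If there is a one-way link,
Theorem~\ref{thm:diverge} excludes the interval \eqref{eq:band}. Every
remaining $c$ has $\varepsilon\le\max\{C_1,1/C_2\}/\kappa_f$, so
$T(\mathcal G,\kappa_f)=\Omega(\kappa_f)$. This completes the proof of
Theorem~\ref{thm:fixed}.

\section{Conclusions}\label{sec:conclusion}

In dimension three and above, convergence of the decentralized ADMM for every
parameter characterizes bidirectional networks. The same iteration remains
usable on all balanced networks exactly when
$c\,\dm\le(1+\sqrt{17})m_f/8$. One-way links make the intermediate parameters
unstable, and these are the parameters that give the square-root dependence on
$\kappa_f$. The resulting cost is the second term of \eqref{eq:order}.

Two questions are left open. We do not know whether Theorem~\ref{thm:diverge}
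holds for $N=1$ or $N=2$. We have also located the smallest safe $\eta$ for a
given small asymmetry only up to a constant factor, with the bounds $\tau^2/3$
and $40\tau^2$.

\appendices

\section{Proof of Theorem~\ref{thm:diverge}}\label{app:diverge}

We first take $c=1$ and $N=3$. For small $\varepsilon>0$ let
$w=\iota\varepsilon+\varepsilon^2$, so that
$|1-w|^2=1-\varepsilon^2+\varepsilon^4<1$. Given $\xi_i\in\mathbb C^3$, define
\begin{equation}\label{eq:g}
g=-\Big(\frac1wL_-+wL_+\Big)\xi=-2wW\xi-\frac{1-w^2}{w}L_-\xi .
\end{equation}
If $\xi\neq0$ and $H_i\xi_i=g_i$ for all $i$, then $\Phi(w)$ is singular.

\emph{Step 1: A criterion for the Hessians.} A real matrix $H_i\succ0$ with
$H_i\xi_i=g_i$ exists provided that
\begin{equation}\label{eq:crit}
\xi_i^Hg_i\text{ is real}\qquad\text{and}\qquad\xi_i^Hg_i>|\xi_i^Tg_i| .
\end{equation}
To see this, let $U=[\re\xi_i,\im\xi_i]$, $G=[\re g_i,\im g_i]$, and
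$\Gamma=U^TG$. We have
\[
\xi_i^Hg_i=\Gamma_{11}+\Gamma_{22}+\iota(\Gamma_{12}-\Gamma_{21}),\qquad
\xi_i^Tg_i=\Gamma_{11}-\Gamma_{22}+\iota(\Gamma_{12}+\Gamma_{21}).
\]
Under \eqref{eq:crit}, $\Gamma$ is symmetric with the positive eigenvalues
$\frac12(\xi_i^Hg_i\pm|\xi_i^Tg_i|)$. Let $\Pi$ be the orthogonal projector
onto the complement of the range of $U$, and put $H_i=G\Gamma^{-1}G^T+\Pi$.
Then $H_i\succeq0$ and $H_iU=G$. A null vector of $H_i$ must have the form $Ut$
with $\Gamma t=0$, so $H_i\succ0$.

\emph{Step 2: Use of the one-way link.} Since $K\ne0$, there are
$p,q\in\mathbb R^L$ with $p^TKq\ne0$. They are linearly independent modulo
$\one$. After orthogonalizing with respect to $S$, rescaling, and possibly
changing a sign, we may assume that
\[
\|p\|_S^2=\|q\|_S^2=\sum_id_i,\qquad\langle p,q\rangle_S=0,\qquad
\beta:=-\frac2L\,p^TKq>0 .
\]
Then $z=p+\iota q$ satisfies $z^HL_-z=\sum_i(2d_i-\iota\beta)$ and
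$z^TL_-z=0$. The right-hand sides of
\[
(L_-u)_i=2d_i-\iota\beta-\bar z_i(L_-z)_i,\qquad (L_-u')_i=-z_i(L_-z)_i
\]
therefore sum to zero over $i$, and these equations have solutions
$u,u'\in\mathbb C^L$.

\emph{Step 3: The unstable mode.} Let $a=[1;\iota;0]/\sqrt2$ and $a_0=[0;0;1]$.
The vectors $a,\bar a,a_0$ are orthonormal. In particular, $a^Ta=a^Ta_0=0$ and
$a^T\bar a=1$. For $r\in\mathbb R^L$ and $\sigma\in\mathbb R$, put
\[
\xi_i=\big(1+\varepsilon^2(u_i+r_i)\big)a+\varepsilon^2u_i'\,\bar a
+\varepsilon\sigma z_i\,a_0 .
\]
The constant term is annihilated by $L_-$, so
\begin{align*}
\xi_i^H(L_-\xi)_i&=\varepsilon^2\big[(L_-(u+r))_i+\sigma^2\bar z_i(L_-z)_i\big]+O(\varepsilon^4),
&\xi_i^H\xi_i&=1+O(\varepsilon^2),\\
\xi_i^T(L_-\xi)_i&=\varepsilon^2\big[(L_-u')_i+\sigma^2z_i(L_-z)_i\big]+O(\varepsilon^4),
&\xi_i^T\xi_i&=O(\varepsilon^2).
\end{align*}
All four expressions are polynomials in $(\varepsilon,r,\sigma)$. By
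\eqref{eq:g}, the functions $F_i=\xi_i^Hg_i/\varepsilon$ and
$\tilde F_i=\xi_i^Tg_i/\varepsilon$ extend smoothly to $\varepsilon=0$, where
\[
F_i=\beta+\iota\big[(L_-r)_i+(\sigma^2-1)\bar z_i(L_-z)_i\big],\qquad
\tilde F_i=\iota(\sigma^2-1)z_i(L_-z)_i .
\]
At $(\varepsilon,r,\sigma)=(0,0,1)$ we get $F_i=\beta$ and $\tilde F_i=0$ for
all $i$.

At this point the derivative of $\im F\in\mathbb R^L$ with respect to $r$ is
$L_-$, whose range is $\one^\perp$. Its derivative with respect to $\sigma$ has
coordinate sum $4\sum_id_i\ne0$. The derivative with respect to $(r,\sigma)$ is
thus onto. By the implicit function theorem, $\im F=0$ has solutions
$(r(\varepsilon),\sigma(\varepsilon))$ that tend to $(0,1)$ as
$\varepsilon\to0$. Along them, $F_i$ is real and tends to $\beta$, and
$\tilde F_i\to0$. So \eqref{eq:crit} holds at every agent for small
$\varepsilon>0$.

\emph{Step 4: Scaling.} Fix such an $\varepsilon$, and let $h_{\min}$ and
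$h_{\max}$ be the extreme eigenvalues of the resulting $H$. For a general $c$,
the Hessians $cH_i$ make $\Phi$ singular at the same $w$. They satisfy
Assumption~\ref{ass} when $m_f/h_{\min}\le c\le M_f/h_{\max}$.
Lemma~\ref{lem:pole} gives the theorem with $\rho_0=1/|1-w|$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{Common Estimates}

Put $\Lambda=\eta\kappa_f\kG^2$ and
\[
e^k=x^k-x^*,\qquad v^k=x^k-x^{k-1},\qquad
B^k=\frac1c\big(f(x^*)-f(x^k)+\langle\nabla f(x^k),e^k\rangle\big).
\]
Since $m_f/c=\eta\dm$, Assumption~\ref{ass} gives
\begin{equation}\label{eq:B}
\frac\eta2\|e^k\|_W^2\le\frac{\eta\dm}2\|e^k\|_2^2\le B^k
\le\frac{\eta\kappa_f\dm}2\|e^k\|_2^2 .
\end{equation}

We also need the bound
\begin{equation}\label{eq:eb}
B^k\le2\Lambda\|e^k\|_S^2+\frac8\eta\|v^k\|_W^2,\qquad k\ge1 .
\end{equation}
To prove it, let $g=(\nabla f(x^k)-\nabla f(x^*))/c$ and
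$P=\langle g,e^k\rangle$. Convexity, strong convexity, and cocoercivity give
$B^k\le P$, $\eta\dm\|e^k\|_2^2\le P$, and $\|g\|_2^2\le\eta\kappa_f\dm P$,
respectively. By balance, $\sum_i\alpha_i^k=0$. Summing \eqref{eq:matrix} over
the agents therefore gives $\sum_ig_i=-2\sum_id_iv_i^k$. If $\bar e$ is the
orthogonal projection of $e^k$ onto the consensus subspace, then
\[
P=\langle g,e^k-\bar e\rangle-2\langle v^k,\bar e\rangle_W
\le\frac{\|g\|_2\|e^k\|_S}{\sqrt\lambda}+2\sqrt{\dm}\,\|v^k\|_W\|e^k\|_2
\le\sqrt P\Big(\sqrt\Lambda\|e^k\|_S+\frac2{\sqrt\eta}\|v^k\|_W\Big).
\]
This implies \eqref{eq:eb}.

Now fix $k\ge1$ and abbreviate
\[
e=e^{k+1},\qquad v=v^{k+1},\qquad v'=v^k,\qquad
\gamma=\frac1cW^{-1}\big(\nabla f(x^{k+1})-\nabla f(x^k)\big).
\]
Let $\Delta$ denote the increment of a quantity from index $k$ to index $k+1$.
Subtracting consecutive instances of \eqref{eq:matrix} eliminates the
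multiplier:
\begin{equation}\label{eq:diff}
W\gamma+L_-e+L_+(v-v')=0 .
\end{equation}
By the definition of $B^k$,
\[
\langle\gamma,e\rangle_W-\Delta B
=\frac1c\big(f(x^{k+1})-f(x^k)-\langle\nabla f(x^k),v\rangle\big).
\]
Strong convexity thus gives
\begin{equation}\label{eq:sc}
\langle\gamma,v\rangle_W\ge\eta\|v\|_W^2,\qquad
\langle\gamma,e\rangle_W\ge\Delta B+\frac\eta2\|v\|_W^2 .
\end{equation}
Finally, for $G=W$ or $G=Q$,
\begin{equation}\label{eq:parts}
\langle e,v-v'\rangle_G=\Delta\langle e,v\rangle_G-\langle v,v'\rangle_G .
\end{equation}
We write $E_0=\|e^0\|_2^2+\|e^1\|_2^2$, so that $\|v^1\|_W^2\le2\dm E_0$.

\subsection{Case (a) and the Endpoint}

Assume $\eta\ge\eta_0$. In this subsection, norms and inner products without a
subscript are weighted by $W$. Let $b=\eta_0+2$ and
\[
V^k=2B^k+4\langle e^k,v^k\rangle+b\|v^k\|^2 .
\]
We have $4|\langle e^k,v^k\rangle|\le\frac4b\|e^k\|^2+b\|v^k\|^2$. Also
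$\frac4b\|e^k\|^2\le\frac32B^k$, by \eqref{eq:B} and $b\eta_0=4+\eta_0$. Hence
\begin{equation}\label{eq:Va}
\tfrac12B^k\le V^k\le4B^k+2b\|v^k\|^2 .
\end{equation}

Let $s=e^k+v^k=e-(v-v')$ and $r=W^{-1}L_-s$. Since $L_+=2W-L_-$, equation
\eqref{eq:diff} becomes
\begin{equation}\label{eq:r}
r=-\big(\gamma+2(v-v')\big).
\end{equation}
The block $r_i$ is the average of $s_i-s_j$ over $j\in\mathcal N_i$. Jensen's
inequality and \eqref{eq:forms} give
\[
J:=2\|s\|_S^2-\|r\|^2\ge0 .
\]
Insert \eqref{eq:r} into $J=2\langle s,r\rangle-\|r\|^2$, and then use
\eqref{eq:sc} and \eqref{eq:parts}:
\begin{align*}
-J&=2\langle\gamma,e\rangle+4\langle e,v-v'\rangle
 +2\langle\gamma,v-v'\rangle+\|\gamma\|^2\\
&\ge\Delta\big(2B+4\langle e,v\rangle\big)+\eta_0\|v\|^2
 +2\langle\gamma,v\rangle+\|\gamma\|^2-2\langle\gamma+2v,v'\rangle .
\end{align*}
With $y=\gamma+2v-bv'$, the last term equals
$\frac1b\|y\|^2-\frac1b\|\gamma+2v\|^2-b\|v'\|^2$. Collecting terms,
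\begin{align*}
-J\ge\Delta V+\frac1b\|y\|^2
&+\Big(1-\frac1b\Big)\big(\|\gamma\|^2-\eta_0^2\|v\|^2\big)\\
&+\Big(2-\frac4b\Big)\big(\langle\gamma,v\rangle-\eta_0\|v\|^2\big)
+(\eta_0^2+\eta_0-4)\|v\|^2 .
\end{align*}
The final term vanishes by the definition of $\eta_0$, and the one before it is
nonnegative by \eqref{eq:sc}. Therefore
\begin{equation}\label{eq:dissa}
V^k-V^{k+1}\ge J+\tfrac14\|y\|^2+\tfrac14\big(\|\gamma\|^2-\eta_0^2\|v\|^2\big),
\end{equation}
where the last bracket is nonnegative because $\|\gamma\|\ge\eta\|v\|$.

\emph{Linear convergence for $\eta>\eta_0$.} Put
$\varepsilon=1-\eta_0^2/\eta^2$ and $R=\|\gamma\|^2+\|y\|^2$. Then
\eqref{eq:dissa} gives $V^k-V^{k+1}\ge\frac\varepsilon4(J+R)$. We next bound
$V^k$ in terms of $J+R$. We have
\[
\|\gamma+2v\|\le\frac b{\eta_0}\|\gamma\|,\qquad
v'=\frac{\gamma+2v-y}{b},\qquad
-r=\frac{\eta_0}b(\gamma+2v)+\frac2b\,y .
\]
Hence $\|v'\|^2\le(\eta_0^{-2}+b^{-2})R\le R/2$ and $\|r\|^2\le2R$. It follows
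that
\[
\|e^k\|_S^2\le2\|s\|_S^2+2\|v'\|_S^2\le J+\|r\|^2+4\|v'\|^2\le J+4R .
\]
By \eqref{eq:Va}, \eqref{eq:eb}, and $\Lambda\ge\eta>\eta_0$,
\[
V^k\le8\Lambda(J+4R)+\Big(\frac{32}\eta+2b\Big)\frac R2
\le8\Lambda(J+4R)+14R\le42\Lambda(J+R).
\]
Thus $V^{k+1}\le(1-\delta)V^k\le V^k/(1+\delta)$ with
$\delta=\varepsilon/(168\Lambda)$. By \eqref{eq:B} and \eqref{eq:Va},
\[
\|e^k\|_2^2\le\frac{4V^k}{\eta\dm},\qquad
\frac{4V^1}{\eta\dm}\le\Big(8\kappa_f+\frac{16b}{\eta}\Big)E_0\le45\kappa_fE_0 .
\]
This proves \eqref{eq:linear} in case (a).

\emph{Convergence for $\eta=\eta_0$.} By \eqref{eq:sc},
$\|\gamma\|^2-\eta_0^2\|v\|^2\ge\|\gamma-\eta_0v\|^2$. Since $V^k\ge0$, summing
\eqref{eq:dissa} shows that $y\to0$ and $\gamma-\eta_0v\to0$ as $k\to\infty$.
The identity $y=(\gamma-\eta_0v)+b(v-v')$ gives $v^{k+1}-v^k\to0$. Then
\eqref{eq:r} gives
\begin{equation}\label{eq:limit}
L_-(e^k+v^k)+\eta_0Wv^k\to0 .
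\end{equation}
Subtracting consecutive instances of \eqref{eq:limit} shows that $L_-v^k\to0$,
and summing it over the agents shows that $\sum_id_iv_i^k\to0$. So $v^k\to0$.
Now \eqref{eq:limit} gives $L_-e^k\to0$, and hence $\|e^k\|_S\to0$. Finally
$e^k\to0$ by \eqref{eq:B} and \eqref{eq:eb}.

\subsection{Case (b)}

Put $\nu=\eta/4$, so that $\nu\le1/2$ and $\tau^2\le\nu/10\le1/20$. This time
let
\[
V^k=\tfrac12\|e^k\|_S^2+\tfrac12\|v^k\|_Q^2+\tfrac14\|v^k\|_S^2
+\nu\big(B^k+\langle e^k,v^k\rangle_Q\big).
\]
By $Q\preceq2W$ and \eqref{eq:B},
\[
\nu|\langle e^k,v^k\rangle_Q|\le\tfrac12\|v^k\|_Q^2+\nu^2\|e^k\|_W^2
\le\tfrac12\|v^k\|_Q^2+\tfrac\nu2B^k .
\]
Together with $S+Q=2W$, this gives
\begin{equation}\label{eq:Vb}
\frac\eta8B^k\le V^k\le\frac12\|e^k\|_S^2+2\|v^k\|_W^2+\frac{3\eta}8B^k .
\end{equation}

Write \eqref{eq:diff} as $W\gamma+Se+Q(v-v')+K(e-v+v')=0$, and take its inner
product with $v+\nu e$. We use \eqref{eq:sc}, \eqref{eq:parts}, and the
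identities
\[
2\langle e,v\rangle_S=\Delta\|e\|_S^2+\|v\|_S^2,\qquad
2\langle v,v-v'\rangle_Q=\Delta\|v\|_Q^2+\|v-v'\|_Q^2 .
\]
The result is
\begin{equation}\label{eq:dissb}
\Delta V\le-\eta\|v\|_W^2-\nu\|e\|_S^2
-\tfrac14\big(\|v\|_S^2+\|v'\|_S^2\big)+I_1+I_2,
\end{equation}
where
\[
I_1=\nu\langle v,v'\rangle_Q-\tfrac12\|v-v'\|_Q^2,\qquad
I_2=(1+\nu)\,e^TKv-\nu\,e^TKv'-v^TKv' .
\]
Completing the square in $v-v'$ gives
\[
I_1\le\Big(\nu+\frac{\nu^2}2\Big)\|v\|_Q^2\le\frac{5\eta}8\|v\|_W^2 .
\]
The definition \eqref{eq:tau} of $\tau$, Young's inequality, and
$(1+\nu)^2+\nu^2\le5/2$ give
\[
I_2\le\frac\nu2\|e\|_S^2
+\Big(\frac{5\tau^2}{4\nu}+\frac\tau2\Big)\big(\|v\|_S^2+\|v'\|_S^2\big)
\le\frac\nu2\|e\|_S^2+\frac14\big(\|v\|_S^2+\|v'\|_S^2\big).
\]
So \eqref{eq:dissb} implies
\[
V^k-V^{k+1}\ge\frac\eta8\big(\|e\|_S^2+3\|v\|_W^2\big).
\]
On the other hand, \eqref{eq:Vb} and \eqref{eq:eb} at index $k+1$ give
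\[
V^{k+1}\le\Big(\frac12+\frac{3\eta\Lambda}4\Big)\|e\|_S^2+5\|v\|_W^2
\le\Big(\frac{14}\eta+6\Lambda\Big)\big(V^k-V^{k+1}\big).
\]
Hence $V^{k+1}\le V^k/(1+\delta)$ with $\delta$ as in \eqref{eq:db}. By
\eqref{eq:B} and \eqref{eq:Vb},
\[
\|e^k\|_2^2\le\frac{16V^k}{\eta^2\dm},\qquad
\frac{16V^1}{\eta^2\dm}\le\Big(\frac{80}{\eta^2}+3\kappa_f\Big)E_0 .
\]
This proves \eqref{eq:linear} in case (b).\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Mateos}
G.~Mateos, J.~A. Bazerque, and G.~B. Giannakis, ``Distributed sparse linear
regression,'' \emph{IEEE Trans. Signal Process.}, vol.~58, pp.~5262--5276,
2010.

\bibitem{Shi}
W.~Shi, Q.~Ling, K.~Yuan, G.~Wu, and W.~Yin, ``On the linear convergence of the
ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal
Process.}, vol.~62, pp.~1750--1761, 2014. arXiv:1307.5561.

\bibitem{Erseghe}
T.~Erseghe, D.~Zennaro, E.~Dall'Anese, and L.~Vangelista, ``Fast consensus by
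the alternating direction multipliers method,'' \emph{IEEE Trans. Signal
Process.}, vol.~59, pp.~5523--5537, 2011.

\bibitem{Iutzeler}
F.~Iutzeler, P.~Bianchi, P.~Ciblat, and W.~Hachem, ``Explicit convergence rate
of a distributed alternating direction method of multipliers,'' \emph{IEEE
Trans. Autom. Control}, vol.~61, 2016. arXiv:1312.1085.

\bibitem{Makhdoumi}
A.~Makhdoumi and A.~Ozdaglar, ``Convergence rate of distributed ADMM over
networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
arXiv:1601.00194.

\bibitem{Franca}
G.~Fran\c{c}a and J.~Bento, ``How is distributed ADMM affected by network
topology?'' arXiv:1710.00889, 2017.

\bibitem{Ma}
M.~Ma, B.~Li, and G.~B. Giannakis, ``Tight linear convergence rate of ADMM for
decentralized optimization,'' arXiv:1905.10456, 2019.

\bibitem{Scaman}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal
algorithms for smooth and strongly convex distributed optimization in
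networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{Gharesifard}
B.~Gharesifard and J.~Cort\'es, ``Distributed continuous-time convex
optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control},
vol.~59, pp.~781--786, 2014.

\bibitem{Kia}
S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Distributed convex optimization
via continuous-time coordination algorithms with discrete-time
communication,'' \emph{Automatica}, vol.~55, pp.~254--264, 2015.

\bibitem{Khatana}
V.~Khatana and M.~V. Salapaka, ``DC-DistADMM: ADMM algorithm for constrained
optimization over directed graphs,'' \emph{IEEE Trans. Autom. Control},
vol.~68, 2023.

\bibitem{Rokade}
K.~Rokade and R.~K. Kalaimani, ``Distributed ADMM with linear updates over
directed networks,'' arXiv:2010.10421, 2020.

\bibitem{Yi}
D.~Yi and N.~M. Freris, ``Distributed optimization on directed graphs based on
inexact ADMM with partial participation,'' arXiv:2210.17241, 2022.

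\bibitem{Xi}
C.~Xi and U.~A. Khan, ``DEXTRA: A fast algorithm for optimization over directed
graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{Nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.},
vol.~27, 2017.

\bibitem{Pu}
S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push-pull gradient methods for
distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control},
vol.~66, 2021.

\bibitem{Song}
Z.~Song, L.~Shi, S.~Pu, and M.~Yan, ``Provably accelerated decentralized
gradient methods over unbalanced directed graphs,'' \emph{SIAM J. Optim.},
vol.~34, 2024.

\bibitem{Rockner}
Z.-M. Ma and M.~R\"ockner, \emph{Introduction to the Theory of (Non-Symmetric)
Dirichlet Forms}. Springer, 1992.

\bibitem{Lessard}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization
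algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.},
vol.~26, pp.~57--95, 2016.

\bibitem{Qu}
G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient
dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, pp.~43--48, 2019.

\end{thebibliography}
\end{document}
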